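# Necessary and sufficient facet conditions for the Symmetric Weight Matrix Knapsack polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Symmetric Weight Matrix Knapsack Problem (SMKP) is a knapsack problem on $N$ identically weighted chains of $M$ items. Heintzmann, Bendotti and Rottner characterized its facets with 0-1 coefficients in which some chain carries exactly one nonzero coefficient. We remove this restriction, the restriction to 0-1 coefficients, and the symmetry of the weights. Each chain is assumed to fit in the knapsack on its own. Let $V$ be the sum of the coefficients of an integer inequality over a heaviest chain. A nontrivial inequality defines a facet if and only if it is flexible and an explicit 0-1 matrix with at most $32V^2$ columns has a one-dimensional kernel. This can be tested in $O(NM+N^2V^2+V^8)$ arithmetic operations, which is polynomial for all 0-1 inequalities and pseudo-polynomial in general. For a flexible inequality, we also prove that the face has codimension at most $16V^2$, and that no chain has a coefficient sum above $2V$. The factor 2 is best possible.

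## 1 Introduction

Let $n=NM$ items be arranged in $N$ groups of $M$ items each. The $j$-th item of group $i$ has a value and a weight $w_{ij}\ge 0$, and may be packed only together with the earlier items of its group. The Matrix Knapsack Problem (MKP) asks for a packing of largest value among those of weight at most $C$. In the Symmetric Weight Matrix Knapsack Problem (SMKP), the weight $w_{ij}=w_j$ is the same in all groups.

Heintzmann, Bendotti and Rottner [5] introduced both problems, motivated by the scheduling of hydroelectric units. They encode a 0-1 inequality of the (SMKP), up to a permutation of the groups, by a *pattern* $\mathcal P$, which lists the set $S_i$ of indices with coefficient 1 in each group. They call a pattern *flexible* when it meets three necessary facet conditions. With $V=\min_i|S_i|$, their polyhedral results are as follows.

- If $V=1$, flexibility is necessary and sufficient for a facet [5, Theorem 4].
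- A flexible pattern defines a face of dimension at least $n-\mathrm{card}(\mathcal P)-1$, where $\mathrm{card}(\mathcal P)=\sum_i|S_i|\ge NV$ [5, Theorem 3].
- For $V\ge2$, further conditions are sufficient, but checking them may require enumerating sub-patterns [5, Theorem 5].

Inequalities with larger coefficients are left open in [5].

In this paper, all nontrivial facets of the (MKP) polytope, and hence of the (SMKP) polytope, are characterized. As in [5], each group is assumed to fit in the knapsack on its own. The main result, **Theorem 4**, gives the exact dimension of the face of any flexible integer inequality from the rank of a matrix whose size is bounded in terms of $V$ alone. The resulting facet test is polynomial for every pattern, and pseudo-polynomial for general coefficients (**Theorem 5**). Along the way, we bound the coefficient sums (**Theorem 1**) and the codimension (**Theorem 2**) of a flexible inequality independently of $N$ and $M$. We also extend the case $V=1$ to arbitrary weights, with a short proof (**Theorem 3**).

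**Section 2** introduces the polytope and reviews related work. **Section 3** establishes the facet conditions, and **Section 4** shows how to test them. **Section 5** concludes.

## 2 The Matrix Knapsack polytope

### 2.1 Formulation

Let $x_{ij}=1$ if item $(i,j)$ is packed, and set $x_{i0}=1$ and $x_{i,M+1}=0$. The polytope $P$ is the convex hull of the vectors $x\in\{0,1\}^n$ such that

$$\sum_{i,j}w_{ij}x_{ij}\le C,\tag{1}$$

$$x_{il}-x_{i,l+1}\ge0\qquad (1\le i\le N,\ 0\le l\le M).\tag{2}$$

Inequalities (2), their positive multiples, and the faces they define are called *trivial*.

A binary vector satisfying (2) is called a *solution*. It is identified with its vector of *levels* $\ell\in\{0,\dots,M\}^N$, where $\ell_i$ is the number of packed items of group $i$. The left-hand side of (2) equals 1 if $\ell_i=l$, and 0 otherwise. We write $W_i(l)=\sum_{j\le l}w_{ij}$ and $W(\ell)=\sum_iW_i(\ell_i)$. A solution is *feasible* if $W(\ell)\le C$.

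Throughout, we assume that $W_i(M)\le C$ for every $i$. The empty solution and the $n$ solutions using a single group are then feasible and affinely independent, so $\dim P=n$.

### 2.2 Related knapsack polytopes

For $M=1$, $P$ is the binary knapsack polytope, whose facets with 0-1 coefficients were characterized by Balas [1]. Chen and Zhu [3] proved that recognizing its facets is $D^p$-complete in general, and takes time $n^{K+O(1)}$ when there are $K$ distinct positive coefficients.

For $M\ge2$, $P$ is a precedence-constrained knapsack polytope. After a change of variables, it is also a knapsack polytope with generalized upper bounds. Families of facets based on covers and lifting are known in both settings [2, 8, 9]. The closest work is [5], whose results were recalled above.

Several of our tools have earlier origins.

- The length bound for minimal zero-sum sequences is due to Lambert [7].
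- Keeping a few lightest modifications of each size around a reference solution is a technique from knapsack algorithms. See Polak, Rohwedder and Węgrzycki [11] and, for the multiple-choice problem, Pawlewicz [10]. There the reduction preserves an optimal solution. Here it must preserve the whole space of equations of a face.
- Generating a space from concatenations of shortest paths follows an idea of Horton [6] for cycle bases.
- The form of the criterion, a maximality condition together with a rank condition, parallels Gomory's description of the facets of corner polyhedra [4].

### 2.3 First polyhedral properties

**Property 1** (Nontrivial facets). *Let $ax\le k$ define a nontrivial facet $F$ of $P$. For every group $i$ and level $l$, $F$ contains a solution with $\ell_i=l$. Moreover, $a\ge0$.*

*Proof.* If no solution in $F$ has $\ell_i=l$, then $F$ lies in the proper face $x_{il}=x_{i,l+1}$. Being a facet, $F$ equals this trivial face, a contradiction. For $l\ge1$, take a solution in $F$ with $\ell_i=l$ and lower this level by one. The result is feasible, so $a_{il}\ge0$. ∎

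As $P$ is a rational polytope, it suffices to study non-negative integer coefficients.

## 3 Integer inequalities

### 3.1 Definitions

**Definition 1** (Integer inequality). Let $a\in\mathbb Z_{\ge0}^n$ be nonzero. The *score* of level $l$ in group $i$ is $f_i(l)=\sum_{j\le l}a_{ij}$, and the score of a solution $\ell$ is $\sum_if_i(\ell_i)$. Let $k$ be the largest score of a feasible solution. The *integer inequality* of $a$ is

$$\sum_{i,j}a_{ij}x_{ij}\le k.\tag{3}$$

Its face is denoted by $F$. A feasible solution of score $k$ is *tight*.

The pattern inequalities of [5] are the case of symmetric weights and $a\in\{0,1\}^n$. The only trivial inequalities of the form (3) are the multiples of $x_{i1}\le1$.

**Definition 2** (Sizes). The *size* of group $i$ is $s_i=f_i(M)$. A group is *heaviest* if it maximizes $W_i(M)$. Let $U$ be the largest size of a group, and $V$ the smallest size of a heaviest group.

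The groups are numbered so that group 1 is heaviest and $s_1=V$. In the (SMKP) all groups are heaviest, so $V=\min_is_i$, as in [5].

### 3.2 Necessary facet-defining conditions

**Definition 3** (Flexible inequality). Inequality (3) is *flexible* if, for every group $i$ and every $l\in\{0,\dots,M\}$, some tight solution has $\ell_i=l$.

By **Property 1**, flexibility is necessary for a nontrivial facet. It also limits the size of every group.

**Theorem 1** (Bound on the sizes). *If (3) is flexible, then $U\le2V$. In particular, $V\ge1$.*

*Proof.* Fix $i\ne1$. Choose tight solutions $q$ and $p$ with $q_1=M$ and $p_i=0$. Let $R$ be the set of groups other than $1$ and $i$. For $J\subseteq R$, put

$$g(J)=\sum_{h\in J}\big(f_h(p_h)-f_h(q_h)\big),\qquad \delta(J)=\sum_{h\in J}\big(W_h(p_h)-W_h(q_h)\big).$$

We make three modifications. None increases the weight, so none can increase the score.

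First, let $h\in R$. In $q$, empty group 1 and put group $h$ at level $p_h$. As group 1 is heaviest, the weight does not increase. Hence

$$g(\{h\})\le V.\tag{4}$$

Second, suppose that $\delta(J)\le W_i(q_i)$. In $q$, empty group 1, put group $i$ at level $M$, and give the groups of $J$ their levels in $p$. The weight changes by $W_i(M)-W_1(M)+\delta(J)-W_i(q_i)\le0$. Hence

$$g(J)\le V-s_i+f_i(q_i).\tag{5}$$

Third, suppose that $\delta(J)>W_i(q_i)$. In $p$, give the groups of $J\cup\{i\}$ their levels in $q$. The weight changes by $W_i(q_i)-\delta(J)<0$. Hence

$$g(J)\ge f_i(q_i).\tag{6}$$

Since $p$ and $q$ have the same score, $g(R)=V-f_1(p_1)+f_i(q_i)\ge f_i(q_i)$. If $\delta(R)\le W_i(q_i)$, then (5) gives $s_i\le V$.

Otherwise, add the groups of $R$ one at a time, starting from $\delta(\emptyset)=0$. This yields $J\subset R$ and $h\in R\setminus J$ with $\delta(J)\le W_i(q_i)<\delta(J\cup\{h\})$. By (6), (5) and (4),

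$$f_i(q_i)\le g(J)+g(\{h\})\le 2V-s_i+f_i(q_i).$$

Thus $s_i\le2V$. Finally, $a\neq0$ gives $U\ge1$, so $V\ge1$. ∎

Inequality (4) is the counterpart of [5, Property 8].

**Example 1.** Take the (SMKP) with $N=4$, $w=(6,3,2)$ and $C=18$, and the inequality

$$x_{11}+x_{13}+x_{22}+x_{32}+x_{42}\le2.$$

This left-hand side appears in [5, Example 2] with right-hand side 3, but a score of 3 requires a weight of at least 20. The solutions $(3,1,0,0)$, $(1,3,0,0)$, $(2,2,0,0)$ and $(0,2,2,0)$ are tight. Up to permutations of groups 2 to 4, they use every level of every group. The inequality is therefore flexible, with $V=1$ and $U=2$. It is a facet by **Theorem 3** below, so the factor 2 is best possible even for facets of the (SMKP).

**Remark 1.** For patterns, **Definition 3** agrees with flexibility in [5]. Conditions (ii) and (iii) of [5] ask for tight solutions with $\ell_i=M$, and with $\ell_i=j-1$ for each $j\in S_i$. These are the highest levels of each score, and lowering a level without changing its score preserves tightness. Condition (i), that no $S_i$ is empty, then follows from **Theorem 1**.

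### 3.3 Lower bound on the dimension of flexible inequalities

We describe the tight solutions by their differences from one of them.

**Definition 4** (Moves and exchanges). Fix a tight solution $y$, the *base*, and let $\sigma=C-W(y)$. A *move* is a pair $m=(i,l)$ with $l\ne y_i$. Its *gain* and *weight* are

$$d(m)=f_i(l)-f_i(y_i),\qquad \omega(m)=W_i(l)-W_i(y_i).$$

Functions on moves are extended to sets by summation. A set $K$ of moves is *compatible* if its moves lie in distinct groups. It is an *exchange* if, in addition, $d(K)=0$ and $\omega(K)\le\sigma$.

Let $\mathcal M$ be the set of all $n$ moves. Applying a compatible set $K$ to $y$ gives a solution, which is tight exactly when $K$ is an exchange. Thus (3) is flexible if and only if every move belongs to an exchange. For $\mathcal D\subseteq\mathcal M$, let

$$E(\mathcal D)=\{\varphi\in\mathbb R^{\mathcal D}:\ \varphi(K)=0\text{ for every exchange }K\subseteq\mathcal D\}.$$

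The gain $d$ is a nonzero element of $E(\mathcal M)$.

**Property 2** (Equations of the face). *For any base, $\dim F=n-\dim E(\mathcal M)$.*

*Proof.* The affine map $x\mapsto(x_{il}-x_{i,l+1})_{(i,l)\in\mathcal M}$ sends the solution obtained from a compatible set $K$ to the incidence vector $\mathbf 1_K$. Its image contains $0$ and all unit vectors, so it is a bijection of $\mathbb R^n$. As the empty set is an exchange, $\dim F$ is the dimension of the linear span of the incidence vectors of the exchanges. The orthogonal complement of this span is $E(\mathcal M)$. ∎

Except in **Section 3.5**, the base $y$ is from now on a **tight solution of minimum weight**. An exchange is *minimal* if it is nonempty and has no nonempty proper subset of gain 0.

**Property 3** (Decomposition of exchanges). *Every subset of gain 0 of an exchange is an exchange. Hence every exchange is a disjoint union of minimal exchanges. A minimal exchange has at most $2U$ moves, and each of its subsets has gain in $[-U^2,U^2]$.*

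*Proof.* A compatible set of gain 0 has non-negative weight, since otherwise it would produce a tight solution lighter than $y$. Let $Z$ be a subset of gain 0 of an exchange $K$. Then $\omega(K\setminus Z)\ge0$, so $\omega(Z)\le\omega(K)\le\sigma$. Repeated splitting gives the decomposition.

All gains lie in $[-U,U]$. By **Lemma 1** in **Appendix A**, a minimal exchange is either a single move of gain 0, or consists of at most $U$ moves of positive gain and at most $U$ moves of negative gain. Both bounds follow. ∎

**Theorem 2** (Lower bound on the dimension). *If (3) is flexible, then*

$$\dim F\ \ge\ n-4U^2\ \ge\ n-16V^2.$$

*Proof.* For each nonzero integer $t$ that occurs as a gain, choose a move $m_t$ of largest weight among those of gain $t$, and a minimal exchange $K_t$ containing it. In each group met by $K_t$, mark one move of gain $t$, if there is one. At most $2U\cdot2U$ moves are marked. By **Property 2**, it suffices to show that any $\varphi\in E(\mathcal M)$ vanishing on the marked moves is zero.

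A move of gain 0 is an exchange on its own, by flexibility and **Property 3**. So $\varphi$ vanishes on it.

Two moves with the same group and the same gain have the same value of $\varphi$. Indeed, in an exchange containing the heavier one, it can be replaced by the lighter one. Therefore $\varphi$ vanishes on all moves of gain $t$ in the groups met by $K_t$, including $m_t$.

Let $m$ be a move of gain $t$ in any other group. Then $(K_t\setminus\{m_t\})\cup\{m\}$ is an exchange, so $\varphi(m)=\varphi(m_t)=0$. Hence $\varphi=0$. The second inequality follows from **Theorem 1**. ∎

For patterns, this improves on the bound of [5, Theorem 3] whenever $\mathrm{card}(\mathcal P)\ge4U^2$, and in particular whenever $N\ge16V$. The next section leads to the exact dimension.

### 3.4 Properties of the core

In this section, (3) is flexible.

**Definition 5** (Core). For each nonzero integer $t\in[-U,U]$, select one lightest move of gain $t$ in each group that has such a move. Among the selected moves of gain $t$, keep the $4U$ lightest, or all of them if there are fewer. Ties are broken arbitrarily. The *core* $\mathcal H$ is the set of moves kept.

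By **Theorem 1**, $|\mathcal H|\le8U^2\le32V^2$.

**Property 4** (Reduction to the core). *Restriction to $\mathcal H$ is an isomorphism from $E(\mathcal M)$ onto $E(\mathcal H)$.*

*Proof.* We delete the moves outside $\mathcal H$ one at a time. The current set $\mathcal D\supseteq\mathcal H$ will satisfy the following invariant: each move of $\mathcal D$ lies in an exchange contained in $\mathcal D$. By flexibility, it holds for $\mathcal D=\mathcal M$.

Let $m\in\mathcal D\setminus\mathcal H$ and $\mathcal D'=\mathcal D\setminus\{m\}$. We show that $\mathcal D'$ satisfies the invariant, and that restriction is an isomorphism from $E(\mathcal D)$ onto $E(\mathcal D')$. By **Property 3**, only minimal exchanges need to be considered.

If $d(m)=0$, then $\{m\}$ is an exchange, and it is the only minimal exchange containing $m$. Both assertions follow.

Suppose that $d(m)\ne0$. Let $K,K'\subseteq\mathcal D$ be minimal exchanges containing $m$, possibly equal. We claim that some $m'\in\mathcal H$ has $d(m')=d(m)$, has $\omega(m')\le\omega(m)$, and lies in a group met by neither $K\setminus\{m\}$ nor $K'\setminus\{m\}$.

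If the selected move of gain $d(m)$ in the group of $m$ belongs to $\mathcal H$, take this move. Otherwise, $\mathcal H$ contains $4U$ moves of gain $d(m)$ in distinct groups, none heavier than $m$. The sets $K\setminus\{m\}$ and $K'\setminus\{m\}$ meet at most $4U-2$ groups, so one of these moves is suitable. This proves the claim. Consequently,

$$(K\setminus\{m\})\cup\{m'\}\quad\text{and}\quad(K'\setminus\{m\})\cup\{m'\}\quad\text{are exchanges contained in }\mathcal D'.\tag{7}$$

*Invariant.* A move of $\mathcal D'$ lies in a minimal exchange $K\subseteq\mathcal D$. If $m\in K$, apply (7) with $K'=K$.

*Injectivity.* Some minimal exchange $K\subseteq\mathcal D$ contains $m$, and every $\varphi\in E(\mathcal D)$ satisfies $\varphi(m)=-\varphi(K\setminus\{m\})$.

*Surjectivity.* Let $\varphi\in E(\mathcal D')$. For $K$ and $K'$ as above, (7) gives

$$\varphi(K\setminus\{m\})=-\varphi(m')=\varphi(K'\setminus\{m\}).$$

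The value $-\varphi(K\setminus\{m\})$ is therefore independent of $K$. Taking it as $\varphi(m)$ gives an extension that vanishes on every minimal exchange contained in $\mathcal D$. ∎

The core may still contain exponentially many exchanges. We replace them by a short list obtained from shortest paths.

**Definition 6** (Core matrix). Let $i_1,\dots,i_r$ be the groups met by $\mathcal H$. For $0\le h\le r$ and each integer $t$ with $|t|\le U^2$, choose, when they exist:

- a lightest compatible set $A(h,t)\subseteq\mathcal H$ of gain $t$ within the groups $i_1,\dots,i_h$;
- a lightest compatible set $B(h,t)\subseteq\mathcal H$ of gain $-t$ within the groups $i_{h+1},\dots,i_r$.

The *test sets* are all the sets

$$A(h,t)\cup B(h,t)\qquad\text{and}\qquad A(h-1,t)\cup D\cup B\big(h,t+d(D)\big)$$

whose terms are defined, where $D$ is empty or consists of one move of $\mathcal H$ in group $i_h$. The *core matrix* $\Gamma$ has its columns indexed by $\mathcal H$. Its rows are the incidence vectors of the test sets of weight at most $\sigma$.

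As $r\le|\mathcal H|$, the matrix $\Gamma$ has $O(V^4)$ rows.

**Property 5** (Kernel of the core matrix). *$\ker\Gamma=E(\mathcal H)$.*

*Proof.* Test sets are compatible and have gain 0, so each row of $\Gamma$ is the incidence vector of an exchange. It remains to show that $\mathbf 1_K$ lies in the row space of $\Gamma$ for every minimal exchange $K\subseteq\mathcal H$.

Let $D_h$ be the part of $K$ in group $i_h$, and let $t_h=d(D_1\cup\dots\cup D_h)$. Then $t_0=t_r=0$, and $|t_h|\le U^2$ by **Property 3**. Hence $A_h=A(h,t_h)$ and $B_h=B(h,t_h)$ exist, and

$$\omega(A_h)\le\omega(D_1\cup\dots\cup D_h),\qquad \omega(B_h)\le\omega(D_{h+1}\cup\dots\cup D_r).$$

The test sets $A_h\cup B_h$ and $A_{h-1}\cup D_h\cup B_h$ thus have weight at most $\omega(K)\le\sigma$, and they give rows of $\Gamma$. Since $A_0=B_r=\emptyset$,

$$\mathbf 1_K=\sum_{h=1}^{r}\mathbf 1_{A_{h-1}\cup D_h\cup B_h}-\sum_{h=1}^{r-1}\mathbf 1_{A_h\cup B_h}.$$

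This expresses $\mathbf 1_K$ as a combination of rows. ∎

### 3.5 Inequalities with a heaviest group of size 1

When $V=1$, no rank computation is needed. The following theorem contains [5, Theorem 4]. The base in its proof plays the role of the lower sub-pattern $\mathcal Q_1$ of [5].

**Theorem 3.** *For any weights, a flexible integer inequality with $V=1$ defines a facet of $P$.*

*Proof.* Take as base a solution of minimum weight among the tight solutions with $\ell_1=M$. The move $m_0=(1,0)$ has gain $-1$ and weight $-W_1(M)$. No move of group 1 has positive gain.

For a move $m$ outside group 1, the set $\{m_0,m\}$ has non-positive weight, hence non-positive gain. Therefore $d(m)\le1$, and $\{m_0,m\}$ is an exchange whenever $d(m)=1$.

Let $\varphi\in E(\mathcal M)$. After adding a multiple of $d$, we may assume that $\varphi(m_0)=0$. Then $\varphi$ vanishes on all moves of gain 1.

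Let $m$ be a move outside group 1 of gain $-u\le0$, and let $K$ be an exchange containing it. As $d(K)=0$, the set $K$ contains at least $u$ moves of gain 1. Let $Z$ consist of $m$ and $u$ of these moves. The set $Z$ has gain 0 and avoids group 1, so $\omega(Z)\ge0$ by the choice of the base. Thus $K\setminus Z$ is an exchange, and

$$\varphi(m)=\varphi(Z)=\varphi(K)-\varphi(K\setminus Z)=0.$$

So $\varphi$ vanishes outside group 1. Each move of group 1 lies in an exchange whose other moves are outside group 1, and hence $\varphi=0$. It follows that $E(\mathcal M)=\mathbb Rd$, and **Property 2** gives $\dim F=n-1$. ∎

Flexibility is not sufficient for any larger value of $V$, even for patterns of the (SMKP).

**Example 2.** Let $M=V\ge2$, and let all coefficients equal 1.

For $N=2$, take $w=(1,\dots,1)$ and $C=V$. The tight solutions are the $V+1$ affinely independent solutions $(l,V-l)$. The inequality is flexible, and $\dim F=V=n-V$. The term $16V^2$ in **Theorem 2** therefore cannot be replaced by anything smaller than $V$.

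For $N\ge3$, take $w=(3,2,\dots,2)$ and $C=2V+4$. A solution of score $t$ with $u$ nonempty groups has weight $2t+u$. So $k=V+1$, and the tight solutions are the solutions of score $V+1$ with exactly two nonempty groups. The inequality is flexible. It is not a facet, since $F$ also satisfies $\sum_ix_{i1}=2$.

### 3.6 Necessary and sufficient conditions for any inequality

**Theorem 4** (Characterization of the facets). *Consider an (MKP), in particular an (SMKP), with $W_i(M)\le C$ for all $i$.*

1. *Every nontrivial facet of $P$ is defined by a flexible integer inequality.*
2. *For a flexible integer inequality, the core matrix has $|\mathcal H|\le32V^2$ columns, and*
$$\dim F=n-|\mathcal H|+\operatorname{rk}\Gamma .$$
3. *A nontrivial integer inequality defines a facet if and only if it is flexible and*
$$\operatorname{rk}\Gamma=|\mathcal H|-1.\tag{8}$$
*For $V=1$, condition (8) follows from flexibility.*

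*Proof.* Statement 1 is **Property 1**, after scaling the coefficients to integers. By **Properties 2, 4** and **5**,

$$n-\dim F=\dim E(\mathcal M)=\dim E(\mathcal H)=|\mathcal H|-\operatorname{rk}\Gamma .$$

Together with the bound following **Definition 5**, this proves statement 2.

Since $P$ is full-dimensional, a facet determines its inequality up to a positive factor. A nontrivial facet-defining inequality thus defines a nontrivial facet, and is flexible by **Property 1**. Statement 3 now follows from statement 2 and **Theorem 3**. ∎

In the (SMKP), permuting the groups preserves $P$. One application of **Theorem 4** therefore settles all the inequalities of a pattern.

**Example 3.** Take $N=4$, $w=(3,4,2)$ and $C=9$, and the inequality $\sum_i(x_{i1}+2x_{i2})\le3$. It is listed in [5, Example 1], but is not a pattern inequality. Its tight solutions are the permutations of $(2,0,0,0)$, $(3,0,0,0)$ and $(1,1,1,0)$, so it is flexible.

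With base $(2,0,0,0)$, the core has eight moves: $(1,0)$, $(1,1)$, and $(h,1)$, $(h,2)$ for $h\in\{2,3,4\}$. Its nonempty exchanges are

$$\{(1,0),(h,2)\},\qquad\{(1,1),(h,1),(h',1)\},\qquad\{(1,0),(2,1),(3,1),(4,1)\},$$

with $h\ne h'$ in $\{2,3,4\}$. These seven sets have linearly independent incidence vectors. By **Property 5**, $\operatorname{rk}\Gamma=7$, so the inequality defines a facet.

## 4 Algorithm

The following procedure takes the instance and a nonzero vector $a\in\mathbb Z_{\ge0}^n$.

**Algorithm 1** (Testing an integer inequality).

1. Compute $U$ and $V$. If $U>2V$, return "not flexible".
2. For $0\le s\le U$, let $c_i(s)$ be the least weight of a level of score $s$ in group $i$. For $0\le t\le NU$, compute
$$\alpha_i(t)=\min_s\{\alpha_{i-1}(t-s)+c_i(s)\},\qquad\beta_i(t)=\min_s\{\beta_{i+1}(t-s)+c_i(s)\}.$$
Here $\alpha_0(0)=\beta_{N+1}(0)=0$, and all undefined entries are $+\infty$.
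3. Set $k=\max\{t:\alpha_N(t)\le C\}$. Recover a base $y$ of weight $\alpha_N(k)$ by backtracking.
4. Compute $\mu_i(s)=\min_t\{\alpha_{i-1}(t)+\beta_{i+1}(k-s-t)\}$. If $W_i(l)+\mu_i(f_i(l))>C$ for some $i$ and $l$, return "not flexible".
5. Build $\mathcal H$ and $\Gamma$. Return $k$ and $\dim F=n-|\mathcal H|+\operatorname{rk}\Gamma$.

**Theorem 5.** *Algorithm 1 decides whether (3) is flexible and, if so, computes $\dim F$, in $O(n+N^2V^2+V^8)$ arithmetic operations. It thus decides whether a nontrivial integer inequality defines a facet. For 0-1 coefficients and rational data, it runs in polynomial time.*

*Proof.* Step 1 is correct by **Theorem 1**, and after it $U=O(V)$. The entry $\alpha_i(t)$ is the least weight with which groups $1,\dots,i$ reach score exactly $t$. The entry $\beta_i(t)$ is the same quantity for groups $i,\dots,N$. Step 3 therefore finds $k$ and a tight solution of minimum weight.

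The value $\mu_i(s)$ is the least weight with which the groups other than $i$ reach score $k-s$. So Step 4 tests **Definition 3**, and Step 5 is correct by **Theorem 4**.

Steps 1 to 4, and the sorting needed for $\mathcal H$, take $O(n+N^2V^2)$ operations. The sets $A(h,t)$ and $B(h,t)$ are obtained by the recursion of Step 2, applied to the moves of $\mathcal H$ with total gains in $[-rU,rU]$. This takes $O(|\mathcal H|\,rU)=O(V^5)$ operations. The matrix $\Gamma$ has $O(V^4)$ rows and $O(V^2)$ columns, so writing it and computing its rank take $O(V^8)$ operations.

The numbers involved are scores, signed sums of input weights and, with fraction-free elimination, minors of a 0-1 matrix. They all have polynomial length. For 0-1 coefficients, $V\le M$. ∎

**Remark 2.** For a pattern, Steps 1 to 4 test flexibility in $O(n^2)$ operations, compared with the $O(n^4)$ bound in [5, Theorem 6]. For the general (MKP), the dependence on $V$ cannot be made polynomial in $\log V$ unless $\mathrm P=\mathrm{NP}$, by the hardness result of [3] for $M=1$.

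## 5 Conclusion

When each group fits in the knapsack, the nontrivial facets of the Matrix Knapsack polytope are given exactly by the flexible integer inequalities that satisfy the rank condition (8). For the (SMKP), this gives a polynomial-time necessary and sufficient condition for every nontrivial pattern. It also covers, in pseudo-polynomial time, the integer inequalities left open in [5].

The largest codimension of a flexible inequality lies between $V$ and $16V^2$, and we have not determined its order of growth. We have also not evaluated **Algorithm 1** experimentally. It could serve as a filter in the first phase of the Branch & Cut scheme of [5], so that only facets reach the separation phase.

## A Lemma for Property 3

**Lemma 1** (Lambert [7]). *Consider a nonempty sequence of integers in $[-U,U]$ with sum 0, in which no nonempty proper subsequence has sum 0. Either it is the single term 0, or it consists of at most $U$ positive terms and at most $U$ negative terms.*

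*Proof.* Suppose that the sequence is not the single term 0. By minimality, it has no zero term. Reorder it as follows: take an unused positive term when the current partial sum is at most 0, and an unused negative term otherwise. Since the total is 0, this is possible until all terms are used.

By induction, all partial sums lie in $[1-U,U]$. The partial sums preceding the terms are pairwise distinct, as two equal ones would delimit a nonempty proper subsequence of sum 0. Positive terms are preceded by a sum in $[1-U,0]$, and negative terms by a sum in $[1,U]$. Each of these intervals contains $U$ integers. ∎
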